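# EXACT SAMPLE-SIZE EXPONENTS OF THE GRID-FREE IMPLICIT FILTER FOR HIGH-DIMENSIONAL PRODUCT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit filter of Bao, Cao and Han solves the state equation backward for $M$ noise samples shared by all grid nodes. We determine how fast $M$ must grow with the dimension when interpolation is exact and the Jacobian is included. Take $d$ independent copies of a nonlinear model with invertible dynamics and a bounded positive likelihood satisfying an integrability condition, and let $M\approx e^{Rd}$. Weak convergence up to time $T$ holds when $R$ exceeds an explicit exponent $R_T$. Below $R_T$ it fails even for the marginal of one copy. Convergence of the densities has a second exact exponent. For observable linear Gaussian models in steady state we compute the long-time exponents in closed form. We also show that, below the long-time threshold, no data-independent quadrature rule with positive weights forecasts the observations accurately.

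## 1. Introduction

A numerical filter approximates the conditional probability density function (pdf) of a hidden state given noisy observations. For linear Gaussian models the Kalman filter is exact. For nonlinear models the usual tool is the particle filter, whose weights collapse in high dimension unless the sample is exponentially large [3, 13]. For one step of importance sampling the required size is known: it is essentially the exponential of a relative entropy [6].

Bao, Cao and Han [1] proposed a different method, the implicit filter. It draws $M$ samples of the state noise at each step, solves the state equation backward from every node of a grid, and averages the previous pdf over the solutions. Their theorem concerns weak convergence when first the grid is refined and then $M\to\infty$, and it gives no rate. The sequel [2] attributes the curse of dimensionality to the grid, replaces the grid by meshfree interpolation, and treats a six-dimensional example with $M=6$.

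This leaves open how small $M$ can be when interpolation is perfect. The one-step results do not decide the question, because the algorithm integrates the initial state exactly and combines $tM$ samples into $M^t$ dependent paths.

The goal of this paper is to answer it for the customary high-dimensional test problem, $d$ independent copies of a fixed model, under assumptions (A1)–(A2) below. Write $W_S$ for the state noise of one copy at a set $S$ of times, and $I$ for mutual information. Our results are of two kinds.

(i) *Finite horizons.* The critical sample size for weak convergence up to time $T$ is $e^{dR_T+o(d)}$, where
$$R_T=\max_{\emptyset\ne S\subset\{1,\dots,T\}}\frac{I(W_S;Y_{1:T})}{|S|}.\tag{1.1}$$
For $L^1$ convergence of the pdf it is $e^{dR_T^*+o(d)}$, where
$$R_T^*=\max_{1\le t\le T}I(W_t;X_t\mid Y_{1:t-1})\ \ge R_T.\tag{1.2}$$

(ii) *Long horizons.* Consider an observable linear Gaussian model in steady state whose state matrix has eigenvalues $\lambda_i$. Then
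$$\lim_{T\to\infty}R_T=\mathcal I-\sum_i\log^+|\lambda_i|,\qquad R_T^*=\mathcal I-\sum_i\log|\lambda_i|.\tag{1.3}$$
Here $\mathcal I$ is the exponent of one importance sampling step from the exact predicted pdf. In the long run the implicit filter therefore needs exponentially fewer samples than that step precisely when the signal has an eigenvalue outside the unit circle. For Gaussian systems with arbitrarily coupled coordinates we prove a nonasymptotic error bound, and a lower bound on the forecast error that covers positive quadrature rules.

Several tools come from other subjects. The algorithm is a product-form estimator in the sense of [12]. Lemma 1 is the soft-covering argument for multiple-access channels [10, 11, 14], a theory that also gives converses for output distributions, here the likelihood. Lemma 2 follows the approach of Bolthausen and Kistler to random energy models [4, 5]. Unstable eigenvalues are familiar in information rates for control and filtering; see [15].

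These results do not give a lower bound for the filter. An error in the likelihood may cancel on normalization, and an error in the law of the noise path may disappear on passing to the current state. The main new step, Lemma 3, shows that this cannot happen at the first time the sample is too small.

Section 2 describes the model and the algorithm. Section 3 proves the two thresholds. Section 4 treats long horizons and coupled systems, and Section 5 gives examples.

## 2. The model and the implicit filter algorithm

### 2.1. Bayesian optimal filter

Let $E$ be $\mathbb R^n$ or a flat torus. One *block* of the model is
$$X_t=f(X_{t-1},W_t),\qquad Y_t\mid X_t\sim g(y\mid X_t)\,dy,\qquad t\ge1.\tag{2.1}$$
The $W_t\in\mathbb R^{n_w}$ are independent with law $\nu$ and independent of $X_0$. The $Y_t\in\mathbb R^{n_y}$ are conditionally independent given $X_0$ and the noise. We assume throughout:

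**(A1)** $X_0$ has a pdf $p_0$, the map $f$ is continuous, and each $f_w=f(\cdot,w)$ is a $C^1$ diffeomorphism of $E$.

**(A2)** $g$ is bounded and positive, and $-\log g(y\mid x)\le\alpha(x)+\beta(y)$, where $\alpha,\beta\ge0$ and $\mathbb E\alpha(X_t)+\mathbb E\beta(Y_t)<\infty$ for every $t$.

For example, (A2) holds if $Y_t=h(X_t)+V_t$ with nondegenerate Gaussian $V_t$ and $\mathbb E|h(X_t)|^2<\infty$.

The full model consists of $d$ independent blocks, and bold letters denote its variables. The map $f$ acts block by block, and $g(\mathbf y\mid\mathbf x)=\prod_i g(y^i\mid x^i)$. The Bayesian optimal filter $p_t$ is the pdf of $\mathbf X_t$ given $\mathbf Y_{1:t}$. We write $D(\cdot\|\cdot)$ for relative entropy and $\mu(\varphi)=\int\varphi\,d\mu$.

### 2.2. The grid-free algorithm

At each time $t$, draw $\mathbf w_t^{(1)},\dots,\mathbf w_t^{(M)}$ from $\nu^{\otimes d}$, independently of each other and of everything else. Starting from $\rho_0=p_0^{\otimes d}$, set
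$$\rho_{t|t-1}(\mathbf x)=\frac1M\sum_{j=1}^M\rho_{t-1}\big(f^{-1}_{\mathbf w_t^{(j)}}(\mathbf x)\big)\,\big|\det\nabla f^{-1}_{\mathbf w_t^{(j)}}(\mathbf x)\big|,\qquad
\rho_t=\frac{g(\mathbf Y_t\mid\cdot)\,\rho_{t|t-1}}{c_t},\tag{2.2}$$
where $c_t$ is the normalizing constant.

This is the recursion of [1] with exact interpolation and no truncation of the state space, except that [1] omits the determinant. A constant determinant, as in every linear model, cancels in the update. In general it is needed: on a torus, the uncorrected prediction of a uniform pdf is uniform whatever $f$ is.

Except in Theorem 4, we let $d\to\infty$ with
$$d^{-1}\log M\to R\in[0,\infty).\tag{2.3}$$

Fix $t$, and let $\Omega$ be the space of one-block histories $\omega=(x_0,w_{1:t},y_{1:t})$. The states $x_s$ are continuous functions of $\omega$. Let $P$ be the true law on $\Omega$, and $P_Y$ its observation marginal. Define
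$$P^0=p_0\otimes\nu^{\otimes t}\otimes P_Y,\qquad P^-(d\omega)=P(dx_0,dw_{1:t}\mid y_{1:t-1})\,P_Y(dy_{1:t}).$$
Bayes' formula gives
$$\ell:=\frac{dP}{dP^0}=\frac{\prod_{s\le t}g(y_s\mid x_s)}{p(y_{1:t})},\qquad \frac{dP}{dP^-}=\frac{g(y_t\mid x_t)}{p(y_t\mid y_{1:t-1})}.\tag{2.4}$$
By (A2) and Jensen's inequality, $\log p(Y_{1:s})$ is integrable. Each $x_s$ and the vector $y_{1:t}$ have their true marginals under all three laws. Hence $D(P\|P^0)$, $D(P^0\|P)$ and $D(P^-\|P)$ are finite.

For $j\in\{1,\dots,M\}^t$ put $\mathbf w^{(j)}=(\mathbf w_1^{(j_1)},\dots,\mathbf w_t^{(j_t)})$. Define a random measure on $\Omega^d$ by
$$\Gamma_t(F)=M^{-t}\sum_j\int(\mathbf 1_F\,\ell^{\otimes d})(\mathbf x_0,\mathbf w^{(j)},\mathbf Y_{1:t})\,\rho_0(\mathbf x_0)\,d\mathbf x_0,\qquad L_t=\Gamma_t(\Omega^d).\tag{2.5}$$
Then $\mathbb E\Gamma_t=P^{\otimes d}$. Changing variables in (2.2) shows by induction that $\rho_t$ is the law of $\mathbf x_t$ under $\Gamma_t/L_t$, and that
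$$L_t=c_1\cdots c_t/p(\mathbf Y_{1:t}).$$
Thus $L_t$ is the ratio of the computed likelihood to the true one.

## 3. Thresholds for weak and strong convergence

**DEFINITION 1.** The weak error at time $t$ is
$$e_t=\sup_{|\varphi|\le1}\mathbb E|\rho_t(\varphi)-p_t(\varphi)|.$$
Here $\varphi$ ranges over measurable functions on $E^d$, and the expectation covers both the samples and the observations.

Writing $\Gamma_t(\varphi)=L_t\rho_t(\varphi)$, we have
$$|\rho_t(\varphi)-p_t(\varphi)|\le|\Gamma_t(\varphi)-p_t(\varphi)|+|L_t-1|.\tag{3.1}$$
We begin with an estimate for sums such as (2.5).

**LEMMA 1.** *Let $\pi$ be a law of $(w_{1:t},z)$ with density $u$ with respect to $\nu^{\otimes t}\otimes\pi_Z$. Let $u_S$ be the $\nu$-integral of $u$ over the $w_s$ with $s\notin S$. Take $Z\sim\pi_Z$ and samples $w_s^{(j)}\sim\nu$, all independent. For $|\psi|\le1$ and $\varepsilon>0$,*
$$\mathbb E\Big|M^{-t}\sum_j(u\psi)(w^{(j)},Z)-\pi(\psi\mid Z)\Big|\le2\sum_{S\ne\emptyset}\pi\big(u_S>(\varepsilon M)^{|S|}\big)+\sqrt{(1+\varepsilon)^t-1}.\tag{3.2}$$
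*If $\pi(\log u_S)<|S|R$ for all $S\neq\emptyset$, then for the $d$-fold product of $\pi$ the left side tends to zero under (2.3), uniformly in $\psi$.*

*Proof.* Let $H$ equal $u\psi$ where $u_S\le(\varepsilon M)^{|S|}$ for all $S\ne\emptyset$, and zero elsewhere. Replacing $u\psi$ by $H$, in the sum and in its conditional mean, costs at most the first term on the right of (3.2).

Condition on $Z$. The fraction of pairs $(j,j')$ that agree exactly on $S$ is at most $M^{-|S|}$. For $S=\emptyset$ the two summands are independent. Otherwise their covariance is at most $\int H_S^2\,d\nu^{\otimes S}$, where $H_S$ is the integral of $H$ over the other noise variables. Since
$$|H_S|\le u_S\mathbf 1\{u_S\le(\varepsilon M)^{|S|}\},\qquad\int u_S\,d\nu^{\otimes S}=1,$$
this covariance is at most $(\varepsilon M)^{|S|}$. The conditional variance of the average is therefore at most $\sum_{S\ne\emptyset}\varepsilon^{|S|}$, which proves (3.2).

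For the last assertion, take $\varepsilon=e^{-\delta d}$ with $\delta>0$ small and apply the law of large numbers to $\log u_S^{\otimes d}$. ∎

We next identify what the algorithm computes for any value of $R$. Let $\mathcal C_t$ be the set of laws $\pi$ on $\Omega$ such that
$$D\big(\pi_{W_S,Y}\,\|\,\nu^{\otimes S}\otimes P_Y\big)\le|S|R\quad\text{for all }S\subset\{1,\dots,t\}.\tag{3.3}$$
The case $S=\emptyset$ says that $\pi_Y=P_Y$. The set $\mathcal C_t$ is convex and weakly closed, and it contains $P^0$.

We use Sanov's theorem [9] in the following form. For a law $\mu$ on a Polish space, $D(\cdot\|\mu)$ has weakly compact level sets. The empirical measure of $d$ independent samples from $\mu$ lies in a weakly closed set $\mathcal F$ with probability at most $\exp(-d\inf_{\mathcal F}D(\cdot\|\mu)+o(d))$.

By compactness and strict convexity,
$$\Delta_t=\min_{\pi\in\mathcal C_t}D(\pi\|P)<\infty$$
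has a unique minimizer $\pi_t$. For $\pi=P$ the left side of (3.3) is $I(W_S;Y_{1:t})$. Hence
$$\Delta_t=0\iff R\ge R_t.\tag{3.4}$$
Write $\widehat{\boldsymbol\omega}=d^{-1}\sum_i\delta_{\omega^i}$ for the empirical measure of the blocks.

**LEMMA 2.** *We have $d^{-1}\log L_t\to-\Delta_t$ in probability. For every weakly open set $\mathcal O$ containing $\pi_t$, we have $\Gamma_t(\widehat{\boldsymbol\omega}\notin\mathcal O)/L_t\to0$ in probability.*

*Proof. Lower bound.* If $R>0$, take $\pi=(1-\eta)\pi_t+\eta P^0$ with $0<\eta<1$. By convexity, the constraints (3.3) with $S\ne\emptyset$ are strict for $\pi$, and
$$D(\pi\|P)\le\Delta_t+\eta D(P^0\|P).$$
If $R=0$, take $\pi=\pi_t$.

Put $r=d\pi/dP^0$, and define $\Gamma^\pi$ by (2.5) with $r$ in place of $\ell$. Its total mass is the average in Lemma 1 for $\pi_{W,Y}^{\otimes d}$ with $\psi=1$. This mass tends to one in probability if $R>0$. It equals one if $R=0$, since then $\pi_{W,Y}=\nu^{\otimes t}\otimes P_Y$.

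For $\delta>0$ let $F=\{r^{\otimes d}\le e^{d(D(\pi\|P)+\delta)}\ell^{\otimes d}\}$. The law of large numbers gives $\mathbb E\Gamma^\pi(F^c)=\pi^{\otimes d}(F^c)\to0$. With probability tending to one, therefore,
$$L_t\ge e^{-d(D(\pi\|P)+\delta)}\,\Gamma^\pi(F)\ge\tfrac12e^{-d(D(\pi\|P)+\delta)}.$$
Both $\eta$ and $\delta$ can be taken arbitrarily small.

*Upper bound.* Let $K_S=\{\sigma:D(\sigma\|\nu^{\otimes S}\otimes P_Y)\le|S|R\}$. Let $\mathcal C^\delta$ consist of the laws whose $(W_S,Y)$-marginal is within distance $\delta$ of $K_S$ for every $S$, in fixed metrics for weak convergence. These closed sets decrease to $\mathcal C_t$ as $\delta\downarrow0$.

On the closed set of laws at distance at least $\delta$ from $K_S$, the infimum of $D(\cdot\|\nu^{\otimes S}\otimes P_Y)$ is strictly greater than $|S|R$, by compactness of level sets. There are only $M^{|S|}$ choices of $(j_s)_{s\in S}$. Sanov's theorem and a union bound show that, with probability tending to one, $\Gamma_t$ is carried by $\{\widehat{\boldsymbol\omega}\in\mathcal C^\delta\}$.

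For closed $\mathcal F$, the identity $\mathbb E\Gamma_t=P^{\otimes d}$ and Sanov's theorem give
$$\mathbb E\,\Gamma_t(\widehat{\boldsymbol\omega}\in\mathcal F\cap\mathcal C^\delta)\le\exp\Big(-d\inf_{\mathcal F\cap\mathcal C^\delta}D(\cdot\|P)+o(d)\Big).$$
By compactness, the infimum increases to the infimum over $\mathcal F\cap\mathcal C_t$ as $\delta\downarrow0$. Markov's inequality now shows that $\Gamma_t(\widehat{\boldsymbol\omega}\in\mathcal F)\le e^{-\gamma d}$ with probability tending to one, for every $\gamma<\inf_{\mathcal F\cap\mathcal C_t}D(\cdot\|P)$.

Taking $\mathcal F$ to be the whole space completes the first assertion. For $\mathcal F=\mathcal O^c$ the infimum exceeds $\Delta_t$, because the minimizer is unique. This gives the second assertion. ∎

The next lemma shows that the first discrepancy between $\pi_t$ and $P$ is visible in the current state. Set $R_0=0$, and note that $R_t$ is nondecreasing in $t$.

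**LEMMA 3.** *If $R_{t-1}\le R<R_t$, then $(x_t,y_{1:t})$ has different laws under $\pi_t$ and $P$.*

*Proof.* For $\pi=P^-$ the left side of (3.3) equals
$$I(W_S;Y_{1:t-1})=I(W_{S\setminus\{t\}};Y_{1:t-1})\le|S|R_{t-1}.$$
Hence $P^-\in\mathcal C_t$.

Csiszár's inequality [8, Theorem 2.2] states that if $\pi$ minimizes $D(\cdot\|P)$ over a convex set, with finite minimum, then $D(Q\|P)\ge D(Q\|\pi)+D(\pi\|P)$ for every $Q$ in that set. Thus
$$D(P^-\|P)\ge D(P^-\|\pi_t)+\Delta_t.\tag{3.5}$$

Let a bar denote the marginal of $(x_t,y_{1:t})$. By (2.4), $dP/dP^-$ depends only on these variables, so $D(\bar P^-\|\bar P)=D(P^-\|P)<\infty$. If $\bar\pi_t=\bar P$, the data processing inequality gives
$$D(P^-\|\pi_t)\ge D(\bar P^-\|\bar P)=D(P^-\|P).$$
Then (3.5) forces $\Delta_t=0$, contrary to (3.4). ∎

**THEOREM 1. (Weak threshold)** *Assume (A1), (A2) and (2.3), and fix $T$.*

(a) *If $R>R_T$, then $e_t\to0$ and $\mathbb E|L_t-1|\to0$ for all $t\le T$.*

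(b) *If $R<R_T$, let $t\le T$ be the first time with $R<R_t$. There is a bounded continuous function $\varphi$ of the first block alone, not depending on $d$, such that*
$$\liminf_{d\to\infty}\mathbb E|\rho_t(\varphi)-p_t(\varphi)|>0.$$
*Moreover, $\mathbb E\|\rho_t-p_t\|_{L^1}\to2$.*

*Proof.* (a) Apply Lemma 1 to the true law of $(\mathbf W_{1:t},\mathbf Y_{1:t})$, once with $\psi=1$ and once with $\psi=\mathbb E[\varphi(\mathbf X_t)\mid\mathbf W_{1:t},\mathbf Y_{1:t}]$. The two averages are $L_t$ and $\Gamma_t(\varphi)$. Now use (3.1).

(b) By Lemma 3 there are continuous functions $\varphi(x)$ and $\chi(y_{1:t})$, bounded by one, such that $\Phi(\omega)=\varphi(x_t)\chi(y_{1:t})$ satisfies
$$\kappa:=|\pi_t(\Phi)-P(\Phi)|>0.$$
The blocks are exchangeable under $\mathbb E[\Gamma_t/L_t]$. Lemma 2 therefore gives $\mathbb E[\chi(Y^1_{1:t})\rho_t(\varphi)]\to\pi_t(\Phi)$, whereas $\mathbb E[\chi(Y^1_{1:t})p_t(\varphi)]=P(\Phi)$. The lower limit is thus at least $\kappa$.

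Finally, consider the set of $\mathbf x$ with $|d^{-1}\sum_i\varphi(x^i)\chi(Y^i_{1:t})-P(\Phi)|<\kappa/2$. In probability, its $p_t$-mass tends to one by the law of large numbers, and its $\rho_t$-mass tends to zero by Lemma 2. ∎

**Note 1.** The upper bound in Lemma 2 does not use independence among the $M$ samples of one time step. Hence $L_T$ is exponentially small for $R<R_T$ also with stratified, antithetic or randomized quasi-Monte Carlo samples. It is enough that each sample has law $\nu^{\otimes d}$ and that the batches are independent of one another and of the data.

The implicit filter returns the pdf as a function, so we also ask when that function is accurate.

**THEOREM 2. (Strong threshold)** *Assume (A1), (A2) and (2.3), and fix $T$. Then $R_T\le R_T^*$.*

(a) *If $R>R_T^*$, then $\mathbb E\|\rho_t-p_t\|_{L^1}\to0$ for all $t\le T$.*

(b) *If $R<R_T^*$, then $\mathbb E\|\rho_t-p_t\|_{L^1}\to2$ for some $t\le T$.*

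*Proof.* Fix $t\le T$ and put $Z=(X_t,Y_{1:t})$. By invertibility, $(X_t,W_{s+1:t})$ and $(X_s,W_{s+1:t})$ determine each other. Given $X_s$, the pair $(W_{s+1:t},Y_{s:t})$ is independent of $(W_s,Y_{1:s-1})$. Hence, for $s\le t$,
$$I(W_s;Z,W_{s+1:t})=I(W_s;X_s,Y_{1:s-1})=I(W_s;X_s\mid Y_{1:s-1}).\tag{3.6}$$
The chain rule, taken in decreasing order of time, gives
$$I(W_S;Z)\le\sum_{s\in S}I(W_s;Z,W_{s+1:t})\le|S|R_T^*.$$
In particular $R_T\le R_T^*$.

By (A1), $\mathbf Z$ has a pdf given the noise. So the law of $(\mathbf W_{1:t},\mathbf Z)$ has the density $u=p(\mathbf z\mid\mathbf w)/p(\mathbf z)$ with respect to the product of its marginals. The corresponding average is
$$U=M^{-t}\sum_ju(\mathbf w^{(j)},\mathbf Z)=L_t\,\rho_t(\mathbf X_t)/p_t(\mathbf X_t).$$

(a) Since $\mathbb E[L_t\rho_t\mid\mathbf Y_{1:t}]=p_t$, almost surely $\rho_t$ gives no mass to $\{p_t=0\}$. Lemma 1 then yields
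$$\mathbb E\|\rho_t-p_t\|_{L^1}\le2\,\mathbb E\|L_t\rho_t-p_t\|_{L^1}=2\,\mathbb E|U-1|\to0.$$

(b) By Theorem 1 we may assume $R\ge R_T$. By (3.6) we can choose $t\le T$ and $R'$ with $R<R'<I(W_t;Z)$. Let $G$ be the event that $u_{\{t\}}(\mathbf w_t^{(j)},\mathbf Z)\le e^{dR'}$ for all $j\le M$. Markov's inequality gives $\Pr(G^c)\le Me^{-dR'}\to0$. Integrating out the earlier samples,
$$\mathbb E[U\mathbf 1_G]\le\Pr\big(\log u_{\{t\}}(\mathbf W_t,\mathbf Z)\le dR'\big)\le e^{-cd}$$
for some $c>0$. The last step is Chernoff's bound: the logarithm is a sum of $d$ independent copies of a variable $\xi$ with $\mathbb E\xi>R'$ and $\mathbb Ee^{-\xi}\le1$.

By Lemma 2 and (3.4), $d^{-1}\log L_t\to0$ in probability. Hence $U/L_t\to0$ in probability, and
$$\mathbb E\|\rho_t-p_t\|_{L^1}=2\,\mathbb E(1-U/L_t)_+\to2.\qquad∎$$

## 4. Long horizons and coupled systems

A block is *linear Gaussian* if
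$$X_t=AX_{t-1}+W_t,\qquad Y_t=CX_t+V_t,\tag{4.1}$$
where $A$ is invertible, $V_t$ is standard Gaussian, and $W_t$ and $X_0$ are Gaussian with positive definite covariances $Q$ and $\Sigma$. Such a block satisfies (A1)–(A2).

**DEFINITION 2.** A block is *steady* in either of two cases:

- the signal is stationary; or
- the block is linear Gaussian, $(A,C)$ is observable, and $\operatorname{Cov}(X_1\mid Y_1)=\Sigma$.

In the first case $I(X_t;Y_t\mid Y_{1:t-1})$ is nonincreasing in $t$, and in the second it is constant. We call its limit $\mathcal I$. It is the limiting mean relative entropy, per block, of the filter with respect to the predicted pdf. This is the quantity that governs one importance sampling step [6].

**THEOREM 3. (Long-time exponent)** *For a steady block satisfying (A1)–(A2),*
$$R_T\uparrow R_\infty=\lim_{T\to\infty}T^{-1}I(W_{1:T};Y_{1:T})\le\mathcal I.$$

(a) *In the linear Gaussian case of Definition 2, the formulas (1.3) hold.*

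(b) *Suppose that the signal is stationary on a torus, with transition density bounded above and away from zero. Suppose also that in (A2) the function $\alpha$ is bounded and $\beta(Y_1)$ has an exponential moment. If (2.3) holds with $R>R_\infty$, there is $c>0$ such that, for all large $d$, $e_t\le te^{-cd}$ for every $t\ge1$.*

*Proof.* Put $J_{s,k}=I(W_s;W_{1:s-1},Y_{1:s+k})$, which is nondecreasing in $k$. It is also nondecreasing in $s$. For a stationary signal, discard $W_1$ and $Y_1$ from $J_{s+1,k}$ and shift time. In the Gaussian case, discard $W_1$ and condition on $Y_1$. Then $X_1$ has covariance $\Sigma$, and its mean does not affect mutual information.

Let $J=\sup J_{s,k}$. The chain rule gives
$$I(W_S;Y_{1:T})\le\sum_{s\in S}J_{s,T-s}\le|S|J,$$
with equality in the first step for $S=\{1,\dots,T\}$. Monotonicity in both indices implies $T^{-1}\sum_{s\le T}J_{s,T-s}\to J$. So $R_T$ and $T^{-1}I(W_{1:T};Y_{1:T})$ both tend to $J$. Another use of the chain rule gives
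$$I(W_{1:T};Y_{1:T})=\sum_{t\le T}I(X_t;Y_t\mid Y_{1:t-1})-I(X_0;Y_{1:T}\mid W_{1:T}),\tag{4.2}$$
whence $J\le\mathcal I$.

(a) We have
$$I(X_0;Y_{1:T}\mid W_{1:T})=\tfrac12\log\big[\det\Sigma\,\det(\Sigma^{-1}+G_T)\big],\qquad G_T=\sum_{s=1}^T(CA^s)^\top CA^s.$$
Observability gives $G_T\ge c\,(A^{k})^\top A^{k}$ with $k=T-n+1\ge1$ and $c>0$ independent of $T$. Weyl's product inequality between singular values and eigenvalues then yields
$$\det(\Sigma^{-1}+G_T)\ge c'\prod_i\max(1,|\lambda_i|)^{2k}.$$
Hadamard's inequality in a Jordan basis of $A$ bounds the same determinant above by $\prod_i\max(1,|\lambda_i|)^{2T}$ times a polynomial in $T$. With (4.2), this proves the first formula in (1.3).

For the second, put $\Sigma^-=A\Sigma A^\top+Q$. Then $\mathcal I=\frac12\log(\det\Sigma^-/\det\Sigma)$, and
$$I(W_t;X_t\mid Y_{1:t-1})=\tfrac12\log\frac{\det\Sigma^-}{\det(A\Sigma A^\top)}=\mathcal I-\log|\det A|.$$

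(b) Fix $t$ and $|\varphi|\le1$. Define
$$u_s=\frac{p(\mathbf y_{1:t}\mid\mathbf w_{1:s})}{p(\mathbf y_{1:t})},\qquad v_s=\frac{u_s}{u_{s-1}},\qquad\psi_s=\mathbb E[\varphi(\mathbf X_t)\mid\mathbf w_{1:s},\mathbf y_{1:t}].$$
Let $H_s$ be the average of $u_s\psi_s$ over the $M^s$ sampled paths of length $s$. Then $H_0=p_t(\varphi)$ and $H_t=\Gamma_t(\varphi)$. The difference $H_s-H_{s-1}$ is the average, over sampled paths of length $s-1$, of
$$u_{s-1}\Big[M^{-1}\sum_{j=1}^M(v_s\psi_s)(\mathbf w_s^{(j)})-\psi_{s-1}\Big].$$
In expectation, the factor $u_{s-1}$ changes the law of such a path and the observations into the true law of $(\mathbf W_{1:s-1},\mathbf Y_{1:t})$. Take this pair as $Z$ in (3.2), with a single noise index. We obtain
$$\mathbb E|H_s-H_{s-1}|\le2P^{\otimes d}(v_s>\varepsilon M)+\sqrt\varepsilon.\tag{4.3}$$

Now $\log v_s$ is a sum of $d$ independent terms with mean $J_{s,t-s}\le R_\infty$. Each term is the logarithm of a ratio of two averages of the function $x\mapsto p(y_{s:t}\mid X_s=x)$. Our assumptions therefore bound its absolute value by $c_0+\beta(y_s)$, with $c_0$ independent of $s$ and $t$.

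Take $\varepsilon=e^{-d(R-R_\infty)/2}$. Bernstein's inequality makes (4.3) exponentially small in $d$, uniformly in $s$ and $t$. Sum over $s$, for $\varphi$ and for the constant $1$, and use (3.1). ∎

Our last theorem does not use the product structure. We take $d=1$ and regard the whole system as one block of any dimension.

**THEOREM 4. (Coupled Gaussian systems)** *Consider any linear Gaussian system (4.1).*

(a) *If $M\ge2$ and $\log M\ge R_T$, then*
$$\max_{t\le T}e_t\le12\sqrt T\,\exp\Big(-\frac{(\log M-R_T)^2}{32\log M}\Big).$$

(b) *At each step of (2.2), replace the samples and the weights $1/M$ by any $M$ points and nonnegative weights with sum one, all chosen independently of the observations. Then*
$$\frac1T\,\mathbb E\log\frac1{L_T}\ \ge\ \frac1{n_y}\Big(\frac{I(W_{1:T};Y_{1:T})}T-\log M\Big)_+^2.$$

The left side in (b) is the time-averaged expected relative entropy of the true forecast of the next observation with respect to the computed forecast. In steady state, (a) applies with $R_\infty$ in place of $R_T$, and the right side in (b) tends to $(R_\infty-\log M)_+^2/n_y$. Thus no such quadrature rule lowers the long-time threshold for forecasting.

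*Proof.* (a) Fix $t\le T$ and $S$. Write $I_S=I(W_S;Y_{1:t})\le|S|R_T$, and let $u_S$ be as in Lemma 1 with $Z=Y_{1:t}$. Let $r_k<1$ be the canonical correlations of $W_S$ and $Y_{1:t}$. Diagonalization shows that, under the true law,
$$\log u_S=I_S+\tfrac12\sum_kr_k(\xi_k^2-\eta_k^2),\qquad I_S=-\tfrac12\sum_k\log(1-r_k^2),$$
with independent standard Gaussian $\xi_k,\eta_k$. For $0\le\theta\le1$, Bernoulli's inequality gives
$$\mathbb Eu_S^\theta=e^{\theta I_S}\prod_k(1-\theta^2r_k^2)^{-1/2}\le e^{(\theta+\theta^2)I_S}.$$
Put
$$\gamma=\tfrac12(\log M-R_T),\qquad\varepsilon=e^{-\gamma},\qquad\theta=\frac\gamma{2\log M},\qquad\zeta=e^{-\gamma^2/(4\log M)}\ge\varepsilon.$$
Markov's inequality yields
$$P\big(u_S>(\varepsilon M)^{|S|}\big)\le e^{|S|(\theta^2R_T-\theta\gamma)}\le\zeta^{|S|}.$$
If $T\zeta\le1$, then $(1+\zeta)^T-1\le2T\zeta$, so the right side of (3.2) is at most $6\sqrt{T\zeta}$. By (3.1), $e_t\le12\sqrt{T\zeta}$. If $T\zeta>1$, this bound is trivial.

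(b) Condition on the points and weights. Put $N=Tn_y$ and $I_0=I(W_{1:T};Y_{1:T})$. Change coordinates linearly so that $Y=Y_{1:T}$ has identity covariance given $W_{1:T}$. Its differential entropy is then $h(Y)=I_0+\frac N2\log(2\pi e)$.

By (2.5), the computed likelihood is a mixture $\hat p(y)=\sum_jm_j\phi(y-\mu_j)$ of at most $M^T$ translates of the standard Gaussian pdf $\phi$. Given the true $Y$, draw an index $K$ with probabilities $m_j\phi(Y-\mu_j)/\hat p(Y)$. Set $v=\mathbb E|Y-\mu_K|^2/N$. The Gaussian law maximizes entropy at a given second moment, so, as in the Shannon lower bound [7],
$$T\log M\ge I(K;Y)\ge I_0-\tfrac N2\log v.\tag{4.4}$$
The definition of $K$ gives
$$-\mathbb E\log\hat p(Y)=\tfrac N2(v+\log2\pi)+\mathbb E\log\frac{\Pr(K\mid Y)}{m_K}\ge\tfrac N2(v+\log2\pi)+I(K;Y).$$
Subtracting $h(Y)$ and using (4.4), we find
$$\mathbb E\log(1/L_T)\ge\tfrac N2(v-1-\log v)\ge0.$$
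If $I_0>T\log M$, then (4.4) gives $\log v\ge2(I_0-T\log M)/N>0$. Hence the last bound is at least $\frac N4(\log v)^2\ge(I_0-T\log M)^2/N$. Divide by $T$. ∎

**Note 2.** These results count noise samples in the grid-free recursion. They do not measure running time or the extra smoothing produced by a finite grid. Theorems 1 and 2 make no claim at the critical exponents themselves. For coupled systems, the lower bound concerns forecasts rather than the weak error $e_t$.

## 5. Examples

**Example 1.** Take the scalar steady block $X_t=aX_{t-1}+W_t$, $Y_t=X_t+V_t$, with $\operatorname{Var}W_t=q$. The innovation variance $s=e^{2\mathcal I}$ is the larger root of $s^2-(1+a^2+q)s+a^2=0$, and $e^{2R_1}=s/(s-q)$. To leading exponential order, the critical sample sizes are the following numbers raised to the power $d/2$.

| $(a,q)$ | Weak, first step | Weak, long time | $L^1$ | Importance sampling step |
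|---|---|---|---|---|
| $(1/2,\,7/8)$ | $16/9$ | $2$ | $8$ | $2$ |
| $(1,\,1/2)$ | $4/3$ | $2$ | $2$ | $2$ |
| $(2,\,4/5)$ | $25/21$ | $5/4$ | $5/4$ | $5$ |

In the first row, $M=2^d$ makes the weak error vanish at every fixed time, although the computed pdf is asymptotically singular to the true one. In the last row, instability saves a factor $2^d$ over importance sampling.

The second row shows that the maximum over sets in (1.1) is needed. For $T=3$ we have $\det\operatorname{Cov}(Y_{1:3})=8$, and the conditional determinants are:

| $S$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|---|---|
| $\det\operatorname{Cov}(Y_{1:3}\mid W_S)$ | $43/8$ | $11/2$ | $6$ | $7/2$ | $4$ | $4$ | $5/2$ |

Thus $R_3=\frac14\log(16/7)$, attained only at $S=\{1,2\}$. Neither a single time nor the whole noise path gives the correct exponent.

**Example 2.** We compute the limit below the threshold at $t=1$, for the scalar model with centered variables. Put $b=a^2\Sigma$, and let $0<R<R_1$. Define
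$$\pi^\theta(dw,dy)=P_Y(dy)\,\frac{p(y\mid w)^\theta\,\nu(dw)}{\int p(y\mid w')^\theta\,\nu(dw')}.$$
By continuity, some $\theta\in(0,1)$ satisfies $D(\pi^\theta\|\nu\otimes P_Y)=R$. For laws $\pi$ of $(w,y)$ with marginal $P_Y$,
$$\theta D(\pi\|P_{W,Y})+(1-\theta)D(\pi\|\nu\otimes P_Y)=D(\pi\|\pi^\theta)+\text{const}.$$
Hence $\pi_1$ is $\pi^\theta$, extended by the true conditional law of $X_0$ given $(W_1,Y_1)$. A Gaussian computation gives
$$\mathbb E_{\pi_1}[X_1\mid Y_1]=\frac{b+\theta q}{1+b+\theta q}\,Y_1.$$
The limit law of the undersampled implicit filter therefore has the gain of a Kalman filter that underestimates the state noise variance by the factor $\theta$.
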